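# Retaining Label Noise with Locality: Sharp Rates for Local Mixup in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Mixup* weights the interpolations of *Mixup* so that close pairs count most, in order to trade bias against variance. In this paper, we determine how good this trade-off can be in dimension one, for a uniform mixing coefficient and an unrestricted model. We assume bounded outputs, a regression function with Lipschitz derivative, and inputs with a bounded density on two unit intervals at an arbitrary distance. With $n$ samples, the best worst-case squared error is of order exactly $n^{-4/9}$ when the weights are a nonincreasing function of distance. It is of order exactly $n^{-1/2}$ when we only require that enlarging a segment never increases its weight. Both lower bounds hold even for weights chosen with knowledge of the labels and of the true regression function. The classical rate $n^{-4/5}$ is recovered by weighting down close pairs as well as distant ones.

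## 1 Introduction

A regularizer should stop a flexible model from fitting label noise while preserving the signal. *Mixup* (Zhang et al., 2018) attempts this by training on linear interpolations of pairs of samples. Interpolations between distant samples can receive wrong labels, an effect known as *manifold intrusion* (Guo et al., 2019).

Baena, Drumetz and Gripon (2022) therefore introduced *Local Mixup*, which gives larger weights to closer pairs. They consider nearest neighbor, thresholded and exponential graphs. For equally spaced inputs in dimension one, they give a variance bound of order $1/K$ with $K$ neighbors. They leave open the choice of the graph, its tuning, and the extension to more general settings.

We show that favoring close pairs itself limits what can be achieved. A short segment concentrates its virtual samples on a small set, where it can outweigh all other segments together. The model then reproduces two noisy labels instead of averaging many. Weights that decrease with distance can only reinforce this effect.

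Our contributions concern the unrestricted minimizer in dimension one, with uniform mixing, bounded outputs and a regression function with Lipschitz derivative:

- For bounded densities on two unit intervals, we prove a lower bound $n^{-4/9}$ for all nonincreasing functions of distance, and $n^{-1/2}$ for all weights that are monotone under inclusion of segments (Theorem 4.4).
- We prove that thresholded and nearest neighbor graphs attain these two rates (Theorem 4.6).
- We show that the obstruction persists on one fixed interval. The first bound loses at most a factor $\log^2 n$, and monotone weights computed from the inputs cannot beat $n^{-5/7}$ (Theorem 4.7). For one fixed singular distribution, all monotone weights are inconsistent (Theorem 4.8).
- We show that monotonicity is the cause: multiplying the exponential weights by the squared distance gives the rate $n^{-4/5}$ (Theorem 4.9).

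## 2 Related Work

**Notations:** The training set consists of $n$ independent copies of $(X,Y)\in\mathbb R\times[0,1]$. We write $P$ for the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$. The class $\mathcal P$ contains the laws such that:

- $P$ has no atoms and is carried by the union of two closed intervals of length one;
- $\eta$ has a version $\mathbb R\to[0,1]$ with $1$-Lipschitz derivative.

In the subclass $\mathcal P_B$, the law $P$ also has a density bounded by $B$. The error of a model $f$ is
$$\mathcal E(f)=\int(f-\eta)^2\,dP .$$
We order the samples so that $x_1<\dots<x_n$ and put $D[i,j]=|x_i-x_j|$. The number of inputs within distance $t$ of $x$ is $N_t(x)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

**Theory of mixup:** Carratino et al. (2022) interpret *Mixup* as a transformation and a perturbation of the data. Chidambaram et al. (2022) give a closed form for the Mixup-optimal classifier and exhibit failures on collinear data. Lemma 3.1 below is the weighted one-dimensional form of their computation. Liu et al. (2023) study the label noise that mixing creates.

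**Mixing similar samples:** Besides *Local Mixup*, similarity is used by Yao et al. (2022), who pair samples with close labels, and by Bouniot et al. (2025), who adapt the law of the mixing coefficient to each pair. Yao et al. also show that label similarity can outperform input similarity in a single index model. We know of no earlier matching bounds for the best error achievable by a family of locality graphs.

**Sparse designs:** The classical minimax rate at our smoothness is $n^{-4/5}$ (Stone, 1982). Adaptation to the input distribution is studied by Fan (1992) and Györfi et al. (2002). We borrow cell counting and binomial estimates from the latter. Hall and Turlach (1997) add linearly interpolated pseudo-data to stabilize local linear smoothers. Zhao and Lai (2021) show that regions of low density make nearest neighbor rules with a fixed number of neighbors suboptimal, and they remedy this by adapting that number.

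**Approach of this paper:** Our lower bounds also use sparse regions, but adapting the neighborhoods does not remove them. We place many small clusters so that the segment inside a cluster dominates the segments passing over it. The upper bounds follow from a decomposition of the segments by length.

## 3 The minimizer in dimension 1

Given symmetric weights $W[i,j]\ge0$, the *Local Mixup* criterion is
$$\sum_{i<j}W[i,j]\int_0^1\mathcal L\big(\lambda y_i+(1-\lambda)y_j,\ f(\lambda x_i+(1-\lambda)x_j)\big)\,d\lambda ,$$
where $\mathcal L$ is the squared loss or the binary cross entropy. Terms with $i=j$ would only affect $f$ on a null set.

A *chord over $x$* is a pair $i<j$ with $x_i<x<x_j$. Its *mass* is $W[i,j]/D[i,j]$, and its *value* is
$$\tilde y_{ij}(x)=\frac{(x_j-x)y_i+(x-x_i)y_j}{D[i,j]} .$$
Let $Z(x)$ be the total mass of the chords over $x$.

**Lemma 3.1.** *For almost every $x$ with $Z(x)>0$, any minimizer among measurable functions $f:\mathbb R\to[0,1]$ equals*
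$$f_W(x)=\frac1{Z(x)}\sum_{x_i<x<x_j}\frac{W[i,j]}{D[i,j]}\,\tilde y_{ij}(x).\tag{1}$$

*Proof.* Substitute $x=\lambda x_i+(1-\lambda)x_j$ in each term. The criterion becomes
$$\int\sum_{x_i<x<x_j}\frac{W[i,j]}{D[i,j]}\,\mathcal L(\tilde y_{ij}(x),f(x))\,dx .$$
For both losses, the weighted mean is the unique minimizer of the integrand. ∎

The formula in Lemma 3.1 of Baena et al. omits the Jacobian $1/D[i,j]$. For inputs $0,1,2$, labels $0,0,1$ and unit weights, it gives $1/8$ at $x=1/2$, whereas (1) gives $1/12$. This factor drives our lower bounds.

Where $Z=0$, we define $f_W$ as the piecewise linear interpolant of the data, constant beyond the extreme inputs. Our upper bounds hold for any other choice of values in $[0,1]$.

Where $Z>0$, we have $f_W(x)=\sum_iw_iy_i$ with
$$w_i=\frac1{Z(x)}\sum_{j:\ \{i,j\}\text{ chord over }x}W[i,j]\,\frac{|x_j-x|}{D[i,j]^2} .\tag{2}$$
These coefficients are nonnegative and satisfy $\sum w_i=1$ and $\sum w_ix_i=x$. Put
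$$b(x)=\sum_iw_i\eta(x_i)-\eta(x),\qquad v(x)=\sum_iw_i^2 .$$
Taylor's formula gives $|b(x)|\le\frac12\sum w_i(x_i-x)^2$. Where $Z=0$ we set $b=0$ and $v=1$. If $W$ depends only on the inputs, then
$$\mathbb E\,\mathcal E(f_W)\le\mathbb E\int(b^2+v)\,dP .\tag{3}$$

Finally, the *excess* of a chord over $x$ is the value it would have with labels $\eta(x_i),\eta(x_j)$, minus $\eta(x)$. The *noise* of a family of chords over $x$ is the mass-weighted sum of the values they would have with labels $y_i-\eta(x_i)$. Thus $Z(x)(f_W(x)-\eta(x))$ is the mass-weighted sum of the excesses plus the noise.

## 4 Limits of Local Mixup

### 4.1 Locality graphs

**Definition (Radial and monotone weights).** Weights are *radial* if $W[i,j]=\phi(D[i,j])$ for a nonincreasing $\phi:(0,\infty)\to[0,\infty)$. They are *monotone* if $W[i,j]\ge W[i',j']$ whenever $i'\le i<j\le j'$.

Radial weights are monotone. They include classical *Mixup*, exponential graphs, and the *thresholded graph* $W[i,j]=\mathbf 1_{D[i,j]\le\varepsilon}$.

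The *$K$-nearest neighbor graph* $W[i,j]=\mathbf 1_{|i-j|\le K}$ is monotone. It uses $K$ neighbors on each side, as in the one-dimensional analysis of Baena et al. The symmetrized graph of the $K$ closest inputs in Euclidean distance is also monotone, because the balls that define it shrink when a segment shrinks.

The noise can be controlled for all radial weights at once.

**Lemma 4.1.** *Fix the inputs, a point $x$ and a family $\mathcal C$ of chords over $x$. Let $a_i=\sum_{j:\{i,j\}\in\mathcal C}1/D[i,j]$. With probability at least $1-1/n$ over the labels, for every radial $W$, the noise of $\mathcal C$ has absolute value at most*
$$C\,\|a\|_2\sqrt{\log n}\ \max_{\mathcal C}W .$$

*Proof.* There are at most $n^2$ thresholded graphs. In each of them, the coefficient of $y_i-\eta(x_i)$ lies in $[0,a_i]$. Hoeffding's inequality and a union bound prove the claim for these graphs. On $\mathcal C$, a radial $W$ is a nonnegative combination of thresholded graphs whose coefficients sum to $\max_{\mathcal C}W$. The noise is linear in $W$. ∎

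### 4.2 Lower bounds

Let $n$ be large and $2\le B\le n$. Given $H\in[B/n,1]$ and $\Delta\ge2$, put
$$\delta=\frac1{nB},\qquad M=\Big\lfloor\frac1{10}\sqrt{\frac{nB}H}\Big\rfloor,\qquad\psi_H(r)=\min\{1,(H/r)^3\}.$$
Then $M\le n/10$ and $\delta\le1/(2M)$.

The *clusters* are the intervals $[k/M,k/M+\delta]$ for $0\le k<M$. We give $P$ density $B$ on each cluster, which therefore has probability $1/n$. The remaining probability is uniform on $[\Delta,\Delta+1]$. Labels are Bernoulli with mean
$$\eta(x)=\frac18+\frac{(x-\Delta+2)_+^2}{72}\qquad(x\le\Delta+1).$$
Beyond $\Delta+1$, we let $\eta'$ decrease at unit speed until it reaches zero. This law belongs to $\mathcal P_B$.

On $[0,\Delta+1]$, the function $\eta$ is convex with values in $[1/8,1/4]$. All excesses are therefore nonnegative. A chord within $[\Delta-2,\Delta+1]$ has excess $(x-x_i)(x_j-x)/72$.

A chord is *inner* if both endpoints lie in $[0,1]$, and a *bridge* if exactly one does.

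**The sparse interval**

We call a point $x$ in the middle third of a cluster *trapped* if:

1. the cluster contains exactly two inputs, one in each outer third, and both have label $1$;
2. the sum of $\psi_H(D)/D$ over the other inner chords over $x$ is at most $nB/2$.

The two inputs in condition 1 form the *short chord*.

**Lemma 4.2.** *With probability at least $c$, the trapped points have $P$-measure at least $cM/n$.*

*Proof.* Fix $x$ in a middle third. Condition 1 has probability at least
$$n(n-1)(3n)^{-2}\,8^{-2}(1-1/n)^{n-2}\ge c .$$
Given this event, the expected number of chords between any two distinct clusters is at most $2$.

At most $l+1\le2l$ pairs of clusters with index difference $l$ carry chords over $x$. These chords have length at least $l/(2M)$. The sum in condition 2 thus has conditional mean at most
$$8M\sum_{l\ge1}\psi_H\Big(\frac l{2M}\Big)\le16M^2\int_0^\infty\psi_H=24M^2H\le\frac{nB}4 .$$
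By Markov's inequality, $x$ is trapped with probability at least $c$. The $P$-measure of the trapped set has mean at least $cM/n$ and never exceeds $M/n$. The claim follows. ∎

We use trapped points through the following observation.

> $(*)$ Let $x$ be trapped. Suppose the short chord has weight at least $1$, and the other inner chords over $x$ have weight at most $\psi_H(D)$. Then the short chord has mass at least $nB$ and value $1$, so the mass-weighted average of the inner chords is at least $2/3$. If the bridges over $x$ also have total mass at most $nB/2$, then $f_W(x)\ge1/2\ge\eta(x)+1/4$.

**The dense interval**

Consider radial weights. If $\phi(\delta)=0$, then $f_W=1$ at every trapped point. Otherwise we normalize $\phi(\delta)=1$ and define the *reach*
$$h=\sup_{\delta\le r\le1}r\,\phi(r)^{1/3}\le1 .$$
Then $\phi\le\psi_h$ on $[\delta,1]$, and $\phi\le h^3$ beyond $1$. A large reach creates bias.

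**Lemma 4.3.** *Let $H=(B/n)^{1/9}$. With probability tending to one, uniformly in $B$ and $\Delta$, all radial weights with reach $h>H$ satisfy $\mathcal E(f_W)\ge cH^4$.*

*Proof.* Let $S$ be the set of $x\in[\Delta+\frac18,\Delta+\frac78]$ such that no chord over $x$ is shorter than $\delta$, and $N_t(x)\le64nt$ for all $t>0$. The first condition removes length at most $n\delta\le1/2$. The second removes at most $1/16$, by the Hardy–Littlewood maximal inequality. Hence $S$ has length at least $3/16$.

*Noise.* For $x\in S$, the $l$-th nearest input is at distance at least $l/(64n)$. Apply Lemma 4.1 to all chords over $x$. Their weights are at most $1$, and $a_i\le\sum_j|x_j-x|^{-1}\lesssim n\log n$. The noise is thus $O((n\log n)^{3/2})$ for all $\phi$, with conditional probability at least $1-1/n$. By Fubini's theorem and Markov's inequality, with probability tending to one this bound holds on a subset $S'\subset S$ of length at least $1/8$.

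*Total mass.* For $x\in S$ and dyadic $t\le1$, the chords with length in $(t/2,t]$ have mass at most
$$2N_t(x)^2\psi_h(t/2)/t\lesssim n^2t\,\psi_h(t/2).$$
Chords longer than $1$ contribute at most $n^2h^3$. Summing gives $Z(x)\lesssim n^2h$.

*Excess.* Choose $r\in[\delta,1]$ with $r^3\phi(r)\ge h^3/8$. Then $r\ge h/2\ge n^{-1/9}/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one and for all such $x$ and $r$, both $[x-r/8,x-r/16]$ and $[x+r/16,x+r/8]$ contain at least $cnr$ inputs. Each chord between these intervals has mass at least $\phi(r)/r$ and excess at least $cr^2$. The mass-weighted sum of excesses is therefore at least
$$cn^2r^3\phi(r)\gtrsim n^2h^3\ge n^{5/3}.$$
This dominates the noise. Hence $f_W-\eta\gtrsim h^2$ on $S'$, where $P$ has density at least $9/10$. ∎

Combining the two intervals gives the main lower bound.

**Theorem 4.4 (Lower bounds).** *Let $n$ be sufficiently large and $2\le B\le n$.*

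*(a) There is a law in $\mathcal P_B$ with binary labels such that, with probability at least $c$, every radial $W$ satisfies $\mathcal E(f_W)\ge c(B/n)^{4/9}$.*

*(b) There is a law in $\mathcal P_B$ with binary labels such that, with probability at least $c$, every monotone $W$ satisfies $\mathcal E(f_W)\ge c(B/n)^{1/2}$.*

*Proof.* Take $\Delta=n^2+1$. Bridges of weight at most $1$ then have total mass at most $1$.

(a) Take $H=(B/n)^{1/9}$, so that $M/n\asymp H^4=(B/n)^{4/9}$. Work on the intersection of the events of Lemmas 4.2 and 4.3. If $h>H$, apply Lemma 4.3. If $h\le H$, then $(*)$ gives $f_W-\eta\ge1/4$ on the trapped set. The same inequality holds if $\phi(\delta)=0$.

(b) Take $H=1$, so that $M/n\asymp(B/n)^{1/2}$ and $\psi_H=1$ on inner chords. At a trapped point, the short chord is contained in every other chord over that point, so it has the largest weight. If this weight is zero, then $f_W=1$ there. Otherwise, divide all weights by it and apply $(*)$. Lemma 4.2 concludes. ∎

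These events do not depend on $W$. The bounds therefore cover learned weights and any tuning rule within the two families, including selection by the true error.

### 4.3 The matching bias/variance trade-off

We now show that thresholded and nearest neighbor graphs attain these bounds. Both results rest on one estimate: a large total mass forces a small average variance.

**Lemma 4.5.** *Let $P$ have density at most $B$, let $J$ be a bounded interval and let $z>0$. Let $U$ be the random set of $x\in J$ with $Z(x)\ge z$ such that:*

- *for the thresholded graph, $[x-\varepsilon/3,x+\varepsilon/3]\subset J$;*
- *for the $K$-nearest neighbor graph, $J$ contains at least $K$ inputs on each side of $x$.*

*For either graph,*
$$\mathbb E\int_Uv\,dP\lesssim\frac{nB}z\,P(J).$$

*Proof.* By symmetry, it suffices to treat the vector $(w_i)_{x_i<x}$. Let $r_0=z/(nB)^2$, and let $r$ range over the numbers $2^kr_0$, $k\in\mathbb Z$. Let $T_r(x)$ be the Euclidean norm of the part of this vector that comes from chords with length in $(r/2,r]$. Write $\|T_r\|^2=\mathbb E\int_UT_r^2\,dP$. By Minkowski's inequality, it is enough to prove
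$$\sum_r\|T_r\|\lesssim\sqrt{nB\,P(J)/z}.\tag{4}$$

*Scales near the threshold.* For the thresholded graph, $T_r=0$ when $r\ge2\varepsilon$, and at most three scales lie in $(\varepsilon/3,2\varepsilon)$. At these scales, the coordinates are at most $2N_r(x)/(rz)$ and sum to at most $1$. Since $\mathbb EN_r(x)\le2nBr$, we get $\|T_r\|^2\le4nB\,P(J)/z$. For this graph, we assume $r\le\varepsilon/3$ from now on.

*A pointwise bound.* Let $L'$ and $R'$ count the inputs in $J\cap[x-r,x)$ and $J\cap(x,x+r]$. For the thresholded graph put $L=L'$ and $R=R'$. For the nearest neighbor graph put $L=\min(L',K)$ and $R=\min(R',K)$.

For $x\in U$, the edges over $x$ of length at most $r$ use at most $L$ left endpoints and $R$ right endpoints. In particular $T_r=0$ unless $L,R\ge1$. Moreover, the $\lceil L/2\rceil$ nearest inputs on the left are all joined to the $\lceil R/2\rceil$ nearest on the right, by chords of length at most $2r$. Therefore
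$$T_r^2\le\frac{4LR^2}{r^2Z^2},\qquad Z\ge\max\Big\{z,\frac{LR}{8r}\Big\}.\tag{5}$$

*Scales $r\le r_0$.* From (5) we have $Z\gtrsim(LR/r)^{1/3}z^{2/3}$, so
$$T_r^2\lesssim\frac{L^{1/3}R^{4/3}}{(rz)^{4/3}}\lesssim\frac{\big(N_r(N_r-1)\big)^{5/6}}{(rz)^{4/3}} .$$
Since $\mathbb E\,N_r(N_r-1)\le(2nBr)^2$, Jensen's inequality gives
$$\|T_r\|^2\lesssim\frac{nB}z\,P(J)\,(r/r_0)^{1/3}.\tag{6}$$

*Scales $r>r_0$.* Now use $Z\gtrsim(LR/r)^{3/4}z^{1/4}$. When $L\ge1$, this gives
$$T_r^2\lesssim\frac{\sqrt{R/L}}{\sqrt{rz}}\lesssim\frac1{\sqrt{rz}}\Big(1+\sqrt{\frac{R'}{1+L'}}\Big).$$
The counts $L'$ and $R'$ are binomial, with success probabilities $p^-(x)$ and $p^+(x)$. We have $\mathbb E(1+L')^{-1}\le1/(np^-)$. By Cauchy–Schwarz, the last square root has mean at most $\sqrt{p^+/p^-}$.

Cut $J$ into consecutive cells of length $r$, the last possibly shorter. Consider a cell of probability $p$ followed by one of probability $p'$, with $p'=0$ for the last cell. There $p^+\le p+p'$, and $p^-$ is at least the probability of the part of the cell left of $x$. The integral of $\sqrt{p^+/p^-}$ over this cell is thus at most
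$$\int_0^p\sqrt{(p+p')/s}\,ds\le2(p+p').$$
The sum over all cells is at most $4P(J)$. Hence
$$\|T_r\|^2\lesssim\frac{P(J)}{\sqrt{rz}}=\frac{nB}z\,P(J)\,(r/r_0)^{-1/2}.\tag{7}$$
The square roots of (6) and (7) form convergent geometric series, which proves (4). ∎

**Theorem 4.6 (Upper bounds).** *Consider any law in $\mathcal P_B$, with $2\le B\le n$.*

*(a) The thresholded graph with $0<\varepsilon\le1$ satisfies*
$$\mathbb E\,\mathcal E(f_W)\lesssim\varepsilon^4+\sqrt{\frac B{n\varepsilon}} .$$
*For $\varepsilon=(B/n)^{1/9}$, this is $O((B/n)^{4/9})$.*

*(b) The $K$-nearest neighbor graph satisfies*
$$\mathbb E\,\mathcal E(f_W)\lesssim\frac Kn+\frac BK .$$
*For $K=\lceil\sqrt{nB}\rceil$, this is $O((B/n)^{1/2})$.*

*Proof.* We use (3). We also use Chernoff's bound: a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

(a) We may assume $n\varepsilon\ge1$. Clearly $b^2\le\varepsilon^4$. Cover the support of $P$ by $O(1/\varepsilon)$ cells of length $\varepsilon/3$. Fix a cell $I$, and let $J$ be the closed concentric interval of length $\varepsilon$. For $x\in I$, put
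$$k(x)=n\min\{P(J\cap(-\infty,x)),\ P(J\cap(x,\infty))\}.$$
For every $s$, we have $P\{x\in I:k(x)\le s\}\le2s/n$.

All pairs in $J$ are joined. So, except with probability $2e^{-k(x)/8}$,
$$Z(x)\ge\frac{k(x)\,nP(J)}{8\varepsilon}.$$
Since $v\le1$, the exceptional events contribute $O(1/n)$ to $\mathbb E\int_Iv\,dP$.

Let $s_0=\sqrt{nB\varepsilon}\ge1$. The points with $k(x)\le s_0$ contribute at most $2s_0/n$. For $s=2^ls_0$ with $l\ge0$, apply Lemma 4.5 with $z=s\,nP(J)/(8\varepsilon)$. Outside the exceptional events, the points with $s<k(x)\le2s$ contribute $O(B\varepsilon/s)$. The sum over $l$ is $O(B\varepsilon/s_0)=O(s_0/n)$. Summing over the cells gives
$$\mathbb E\int v\,dP\lesssim\frac{s_0}{n\varepsilon}=\sqrt{\frac B{n\varepsilon}} .$$

(b) We may assume $K\le n/20$. Cut the line into consecutive cells of probability $2K/n$, the last possibly smaller, with all cuts inside the two unit intervals. Discard the first cell and the last two. Also discard the cell containing the gap between the two intervals, if there is one, and its neighbors. This costs $O(K/n)$.

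For each remaining cell $I$, let $J$ be its union with its two neighbors. The lengths satisfy $|J|\le2$ and $\sum|J|\le6$.

Except with probability $2e^{-K/4}\lesssim1/K$, both neighbors contain at least $K$ inputs. In that case, for $x\in I$, all edges over $x$ lie in $J$. Hence
$$b(x)^2\le|J|^4\lesssim|J|,\qquad Z(x)\ge\frac{K^2}{4|J|}.$$
By Lemma 4.5, the contribution of $I$ on this event is $O(|J|(K/n+B/K))$. Summing over the cells concludes. ∎

The variance bound in (a) is sharp for every $\varepsilon\in[B/n,1]$ when $n$ is large. Take $H=\varepsilon$ and $\Delta=n^2+1$ in Section 4.2. At a trapped point, the short chord carries at least half the mass, so $v\ge1/8$. Lemma 4.2 then gives $\mathbb E\int v\,dP\gtrsim\sqrt{B/(n\varepsilon)}$. With $K=n\varepsilon$ and $B$ fixed, the worst-case variance is thus of order $K^{-1/2}$, compared with the bound $1/K$ given for equally spaced inputs.

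### 4.4 A single interval

Theorem 4.4 places the two intervals far apart. We now show that a polynomial loss remains on a fixed domain.

**Bounded density setting**

**Theorem 4.7.** *For all sufficiently large $n$, each statement below holds for some law in $\mathcal P_2$ with binary labels and inputs in $[0,3]$.*

*(a) With probability at least $c$, every radial $W$ satisfies $\mathcal E(f_W)\ge c\,n^{-4/9}/\log^2n$.*

*(b) Every monotone $W$ computed from the inputs alone satisfies $\mathbb E\,\mathcal E(f_W)\ge c\,n^{-5/7}$.*

*Proof.* (a) Use Section 4.2 with $B=\Delta=2$ and $H=(2/n)^{1/9}$, so that $M\asymp n^{5/9}$. As in Theorem 4.4, only normalized $\phi$ with reach at most $H$ remain to be treated. The new task is to control the bridges.

For $x\in[0,1]$, put $\rho=2-x$. Every bridge over $x$ has length at least $\rho\ge1$. If $\phi(\rho)\le1/n$, the bridges have mass at most $n$, and $(*)$ applies.

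Let $u=1/\lceil C_0\log n\rceil$. Call $x$ *exceptional* if $x<u$, or if both $\phi(\rho)>1/n$ and $\phi(\rho+2u)<\phi(\rho)/2$. A $2u$-separated set of points of the second kind has at most $1+\log_2n$ elements, since $\phi$ halves from one value of $\rho$ to the next. The exceptional points are thus covered by $O(\log n)$ intervals of length $4u$, and have $P$-measure $O((uM+1)\log n/n)$. For a large constant $C_0$, this is at most half the measure guaranteed by Lemma 4.2.

By Chernoff's inequalities and a union bound over a grid, with probability tending to one:

- every interval of length $u/2$ in $[0,1]$ contains $\asymp Mu$ inputs;
- every interval of length $u$ in $[2,3]$ contains $\asymp nu$ inputs.

Fix a trapped, nonexceptional $x$ with $\phi(\rho)>1/n$. Put $g(r)=\phi(r)/r$ and $G(t)=\sum_{x_j\ge2}g(x_j-t)$. The function $G$ is nondecreasing on $[0,1]$, and $G(x_i)$ is the mass of the bridges leaving $x_i$. Cutting $[2,3]$ into blocks of length $u$ gives
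$$G(x)\lesssim nu\sum_{0\le k<1/u}g(\rho+ku),\qquad G(x-u)\gtrsim nu\sum_{0\le k<1/u}g(\rho+(k+2)u).$$
Since $g(\rho)\lesssim g(\rho+2u)$, we obtain $G(x-u)\gtrsim G(x)$ and $G(x-u)\gtrsim nu\,\phi(\rho)$.

Let $Z'$ be the mass of the bridges over $x$. Compare the left endpoints in $[x-u,x-u/2]$ with those in $(x-u/2,x)$. It follows that $Z'\gtrsim Mnu^2\phi(\rho)$, and that bridges with $x-x_i\ge u/2$ carry a constant fraction of $Z'$. Each of these has excess at least $u/144$.

Apply Lemma 4.1 to the bridges over $x$. We have $a_i\le n$ for $O(M)$ left endpoints, and $a_j\lesssim M$ for the right endpoints. With probability tending to one, outside a set of $x$ of $P$-measure $o(M/n)$ that does not depend on $\phi$, their noise is
$$O\big(\phi(\rho)\,n\sqrt{M\log n}\big)=o(uZ').$$
The average of the bridges then exceeds $\eta(x)$ by at least $cu$. By $(*)$, so does the average of the inner chords. In all cases, $f_W-\eta\gtrsim u$ on a set of $P$-measure at least $cM/n$. This proves (a).

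(b) Keep $\eta(x)=1/8+x^2/72$ on $[0,3]$, but use heavier clusters $[k/M,k/M+\delta]$ with
$$q=n^{4/7},\qquad M=\lfloor\kappa n^{2/7}\rfloor,\qquad\delta=\frac q{2n}=o(1/M),$$
where $\kappa$ is a small constant. The density is $2$ on the clusters, and the remaining probability is uniform on $[2,3]$. With probability tending to one, each cluster contains at most $2q$ inputs, and each third of a cluster at least $q/4$.

Fix such inputs and a point $x$ in a middle third. If $Z(x)=0$, the conditional variance of $f_W(x)$ is at least $c$. Otherwise, let $\omega$ be the weight of the chord joining the extreme inputs of the cluster of $x$. Monotonicity gives
$$Z(x)\ge\omega(q/4)^2/\delta=\omega nq/8 .$$
Divide the chords over $x$ into three types:

1. those with an endpoint in the cluster;
2. the others with $(x-x_i)(x_j-x)>1/(4M)$;
3. the remaining ones.

A chord of type 3 has weight at most $\omega$. It is not a bridge, since a bridge not of type 1 has product at least $1/(2M)$. Its endpoints thus lie $l\ge1$ clusters to the left and $l'\ge1$ clusters to the right. They are at distances at least $l/(2M)$ and $l'/(2M)$ from $x$, so $ll'\le M$. The total mass of type 3 is at most
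$$8\omega q^2M\sum_{ll'\le M}\frac1{l+l'}\le16\omega q^2M\sum_{l\ge1}\frac{\min(l,M/l)}l\lesssim\omega q^2M^{3/2}\le\kappa^{3/2}\omega nq .$$
For small $\kappa$, this is at most $Z(x)/4$.

If type 2 has mass at least $Z(x)/4$, then $b(x)\gtrsim1/M$. Otherwise type 1 has mass at least $Z(x)/2$. Each chord of type 1 puts at least half of its coefficients on the cluster. The $w_i$ of the cluster then sum to at least $1/4$, and the conditional variance is at least $c/q$.

In every case, the conditional squared error at $x$ is at least $cn^{-4/7}$. The middle thirds have total probability $Mq/(3n)\asymp n^{-1/7}$, which proves (b). ∎

**Singular setting**

Without a density, a single law defeats all monotone weights at every sample size.

**Theorem 4.8.** *Let $X=\sum_{l\ge1}4\sigma_l5^{-l}$ with independent fair bits $\sigma_l$, and let $Y$ be an independent Bernoulli variable of mean $1/4$. For every $n\ge2$, with probability at least $c$, every monotone $W$ satisfies $\mathcal E(f_W)\ge c$.*

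*Proof.* For a large constant $\Lambda$, choose $k$ with $\Lambda\le2^k/n<2\Lambda$. Fix $x$ whose bits in positions $k+1,k+2$ are $01$ or $10$. Such points have $P$-measure $1/2$.

Consider the event that exactly two inputs share the first $k$ bits of $x$, that their next bits are $00$ and $11$, and that both have label $1$. It has probability at least $c/\Lambda^2$. These two inputs form a chord over $x$ with $1/D\ge5^k$.

The endpoints of any other chord over $x$ first differ at a position $l\le k$. They share their first $l-1$ bits with $x$, and their distance is at least $5^{-l}$. Given our event, the expected number of such chords is at most $2\mu+\mu^2\lesssim4^{k-l}/\Lambda$, where $\mu=n2^{1-l}$. The sum of $1/D$ over all other chords therefore has conditional mean at most
$$\frac C\Lambda\sum_{l\le k}5^l4^{k-l}\lesssim\frac{5^k}\Lambda .$$
For large $\Lambda$, this sum is at most $5^k$ with conditional probability at least $1/2$. Then $f_W(x)\ge1/2=\eta(x)+1/4$ for every monotone $W$. The set of such $x$ has expected $P$-measure at least $c$, and we conclude as in Lemma 4.2. ∎

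### 4.5 Weighting down close pairs

The losses above are caused by monotonicity, since a small change to the exponential graph removes them.

**Theorem 4.9.** *Let $W[i,j]=D[i,j]^2e^{-\alpha D[i,j]}$ with $\alpha\ge1$. For every law in $\mathcal P$ and every $n\ge2$,*
$$\mathbb E\,\mathcal E(f_W)\lesssim\alpha^{-4}+\frac{\alpha+\log n}n .$$
*For $\alpha=n^{1/5}$, this is $O(n^{-4/5})$.*

*Proof.* Put $u_i=\alpha|x_i-x|$. Let $S^-$ and $S^+$ be the sums of $e^{-u_i}$ over the inputs left and right of $x$. Let $\tilde S^\pm$ be the corresponding sums of $e^{-u_i/2}$.

By (2), on each side of $x$ the $w_i$ are proportional to $e^{-u_i}$. Hence $w_i\le e^{-u_i}/S^\pm$. Since $v\le\max_iw_i\le1$,
$$v\le\frac2{1+S^-}+\frac2{1+S^+}.\tag{8}$$
This also holds when one side is empty. When both sides are nonempty, Jensen's inequality, the bound $u^4\lesssim e^{u/4}$ and Cauchy–Schwarz give
$$b^2\lesssim\alpha^{-4}\sum_iw_ie^{u_i/4}\le\alpha^{-4}\Big(\sqrt{\tilde S^-/S^-}+\sqrt{\tilde S^+/S^+}\Big).\tag{9}$$

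Add an independent test input to the training inputs, and sort them as $t_0<\dots<t_n$. By exchangeability, it suffices to bound the average of $b^2+v$ over $x=t_k$, with the other $n$ points as training inputs. By symmetry, we only treat the terms from the left.

*Variance.* Let $V_k=1+S^-(t_k)$. Then $V_k-1=e^{-\alpha(t_k-t_{k-1})}V_{k-1}$, so
$$\frac1{V_k}\le\log\frac{V_k}{V_k-1}=\log V_k-\log V_{k-1}+\alpha(t_k-t_{k-1}).$$
Telescope within each of the two unit intervals, bounding the first term of each by $1$. Since $1\le V_k\le n+1$, we get $\sum_k1/V_k\lesssim\alpha+\log n$.

*Bias.* Cut the line into consecutive cells of length $1/\alpha$, and let $n_l$ be the number of points in cell $l$. Only $O(\alpha)$ cells are nonempty. For the first and last point of each cell, use $b^2\le1$.

A point with $m\ge1$ predecessors in cell $l$ satisfies
$$S^-\ge m/e,\qquad\tilde S^-\le Q_l:=\sum_{l'\le l}n_{l'}e^{-(l-l'-1)/2}.$$
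We have $\sum_lQ_l\lesssim n$. By Cauchy–Schwarz, the sum of $\sqrt{\tilde S^-/S^-}$ over these points is at most
$$C\sum_l\sum_{m=1}^{n_l}\sqrt{Q_l/m}\lesssim\sum_l\sqrt{Q_ln_l}\lesssim n .$$
Insert these sums in (8) and (9), divide by $n+1$, and apply (3). ∎

### 4.6 Discussion

Baena et al. suggest tuning the graph with distance histograms or persistence diagrams, or learning it. Over $\mathcal P_B$, such a procedure cannot improve the worst-case error of a well-chosen threshold by more than a constant factor while the weights remain radial. The same holds for the nearest neighbor graph among monotone weights.

These are worst-case statements. Except in Theorem 4.8, the hard laws depend on $n$, and none has a density bounded away from zero between its extreme points. On a fixed interval, we do not know whether the logarithm in Theorem 4.7(a) is necessary, or whether monotone weights attain the exponent $5/7$. Our results do not cover constrained models, other laws for $\lambda$, or higher dimensions.

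## 5 Conclusion

In this paper, we determined the best worst-case error of the unrestricted *Local Mixup* minimizer with uniform mixing, over the one-dimensional class $\mathcal P_B$. It is of order $(B/n)^{4/9}$ for radial weights and $(B/n)^{1/2}$ for monotone weights, and graphs proposed by Baena et al. attain both rates. For fixed $B$, both fall short of $n^{-4/5}$, because short segments preserve label noise. Reaching that rate requires giving some segments less weight than longer segments that contain them. Whether this also helps neural networks in high dimension is left for future work.
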